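# A Short Proof of Reconstruction without Phase for Generic Frames of Quadratic Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balan, Bodmann, Casazza and Edidin stated that a generic frame with at least $N(N+1)/2$ vectors in $\mathbb R^N$, or at least $N^2$ vectors in $\mathbb C^N$, recovers every signal, up to a unimodular constant, from the magnitudes of its frame coefficients in $O(N^6)$ arithmetic steps. We give a short, self-contained proof that treats both fields at once. It keeps the usual linearization, but needs no spectral theorem, no example of a good frame and no dual frame. The main step is to exchange a redundant frame vector for the signal itself.

**Keywords:** Frames, phase retrieval, generic frames, Grassmannian, exchange argument

## 1. INTRODUCTION

In speech processing, crystallography and quantum state tomography, one often measures the sizes of linear coefficients and loses their phases. Such data can determine a signal only up to a constant of modulus one. Balan, Casazza and Edidin [4] showed that a generic frame leaves no further ambiguity once it has $2N-1$ vectors in $\mathbb R^N$ or $4N-2$ vectors in $\mathbb C^N$.

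Computing the signal is a separate problem. The main theorem of Balan, Bodmann, Casazza and Edidin [2, Theorem 3.5] says that $O(N^6)$ steps suffice for a generic frame with at least $N(N+1)/2$ vectors in the real case, or $N^2$ in the complex case. Their proof treats products of frame coefficients as new unknowns, separately for each field, and appeals to [4] for the uniqueness of the solution of the resulting linear system.

The linearization is now usually written in terms of the rank-one operators $xx^*$ (see [1, 3, 6, 9]). The simplest earlier proof that we know combines two sources. Cahill and Chen [7, Theorem 2.1] show that the rank-one operators of a generic frame of this size span all self-adjoint matrices. One then recovers $xx^*$ with the canonical dual frame and diagonalizes it, as in Balan's survey [1].

Our purpose is to simplify this argument. We consider the frames whose rank-one operators span as much as possible. Such frames exist trivially, and they are generic because maximal rank is an open condition. They miss no signal, since a missed signal could be inserted into the frame to raise the rank. The theorem and the linearization are not new, and the exchange is the classical one of Steinitz. What we offer is a proof with fewer ingredients.

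Section 2 fixes the notation. Section 3 contains the theorem and its proof. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. FRAME THEORY

Let $\mathbb H$ be $\mathbb R^N$ or $\mathbb C^N$, with $\langle x,y\rangle=y^*x$. A *frame* is a family $\mathcal F=\{f_1,\dots,f_M\}$ that spans $\mathbb H$. Its *analysis operator* is the $M\times N$ matrix $T$ with rows $f_j^*$. The orthogonal projection onto the range of $T$ is

$$P=T(T^*T)^{-1}T^*.$$

Counting entries on and above the diagonal shows that the self-adjoint $N\times N$ matrices form a real vector space of dimension

$$d=\frac{N(N+1)}2\quad\text{(real case)},\qquad d=N^2\quad\text{(complex case)}.$$

We give this space the inner product $\operatorname{tr}(AB)$. For a vector $u$ put $Q_u=uu^*$. Matrix multiplication gives

$$Q_uy=\langle y,u\rangle u,\qquad \operatorname{tr}(Q_uQ_v)=|\langle u,v\rangle|^2,\qquad Q_{Au}=AQ_uA^*. \tag{1}$$

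A *step* is one exact arithmetic operation or zero test on real numbers. The input consists of the frame and the indexed list of magnitudes.

## 3. GENERIC FRAMES

As in [2, Remark 3.2], genericity refers to the range of $T$, viewed as a point of the Grassmannian with its structure of a real algebraic variety. We use the standard model [5, Section 3.4], in which a subspace is represented by its orthogonal projection:

$$Gr(N,M)=\{P:\ P=P^*=P^2,\ \operatorname{tr}P=N\}.$$

Every such $M\times M$ matrix comes from a frame: take for the columns of $T$ a basis of its range. A set is *Zariski open* if its complement is the common zero set of real polynomials in the real and imaginary parts of the entries of $P$.

**DEFINITION 3.1.** *A statement holds for a generic frame if there is a non-empty Zariski open set $U\subset Gr(N,M)$ such that it holds for every frame with $P\in U$.*

**THEOREM 3.2.** *Suppose that*

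*(a) $\mathbb H=\mathbb R^N$ and $M\ge N(N+1)/2$, or*

*(b) $\mathbb H=\mathbb C^N$ and $M\ge N^2$.*

*For a generic frame $\{f_1,\dots,f_M\}$, every $x\in\mathbb H$ can be reconstructed, up to a unimodular constant, from the numbers $b_j=|\langle x,f_j\rangle|$ in $O(N^6)$ steps.*

*Explicitly, if $b_1=\dots=b_d=0$, then $x=0$. Otherwise choose $k\le d$ with $b_k\ne0$. The system*

$$\sum_{j=1}^d|\langle f_i,f_j\rangle|^2\,c_j=b_i^2,\qquad i=1,\dots,d, \tag{2}$$

*has a real solution, and every real solution satisfies*

$$\frac1{b_k}\sum_{j=1}^d c_j\,\langle f_k,f_j\rangle f_j=\omega x\qquad\text{with }|\omega|=1. \tag{3}$$

*Proof.* Let $V(\mathcal F)$ be the real span of $Q_{f_1},\dots,Q_{f_d}$. Call $\mathcal F$ *maximal* if $\dim V(\mathcal F)$ is as large as possible among $M$-element frames.

**Maximal frames are generic.** The columns $p_j$ of $P$ satisfy $p_j=T(T^*T)^{-1}f_j$ and $f_j=T^*p_j$. By the last identity in (1), the $Q_{p_j}$ and the $Q_{f_j}$ obey the same linear relations. So $\dim V(\mathcal F)$ is the rank of the family $Q_{p_1},\dots,Q_{p_d}$, whose real coordinates are polynomials in $P$. The set $U$ on which this rank takes its largest value $r$ is non-empty, and its complement is defined by the vanishing of all $r\times r$ minors. The maximal frames are exactly those with $P\in U$.

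**If $\mathcal F$ is maximal, then $Q_x\in V(\mathcal F)$ for every $x$.** Suppose that $Q_x\notin V(\mathcal F)$. The $d+1$ matrices $Q_x,Q_{f_1},\dots,Q_{f_d}$ are linearly dependent, so one of $Q_{f_1},\dots,Q_{f_d}$, say $Q_{f_j}$, is a combination of the other $d-1$. Applying this relation to $f_j$ shows that $f_j$ lies in the span of the other frame vectors (trivially so if $f_j=0$). Replacing $f_j$ by $x$ therefore gives a frame, and enlarges $V(\mathcal F)$ to $V(\mathcal F)+\mathbb RQ_x$. This contradicts maximality.

**Reconstruction.** Let $\mathcal F$ be maximal. By (1), the system (2) says that $Q_x-\sum_j c_jQ_{f_j}$ is orthogonal to $V(\mathcal F)$. This matrix also lies in $V(\mathcal F)$. Hence (2) is equivalent to

$$Q_x=\sum_{j=1}^d c_jQ_{f_j}, \tag{4}$$

and in particular it is solvable. If $b_1=\dots=b_d=0$, then $c=0$ is a solution, so $x=0$. Otherwise apply (4) to $f_k$ and divide by $b_k$. This gives (3) with $\omega=\langle f_k,x\rangle/b_k$.

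Forming (2) takes $O(d^2N)$ steps, finding a solution by Gaussian elimination takes $O(d^3)$, and evaluating (3) takes $O(dN)$. Since $d\le N^2$, the total is $O(N^6)$, regardless of $M$. $\square$

**REMARK 3.3.** In the real case $\omega=\pm1$. In the complex case, the phrase "root of unity" in [2] has to be read as "unimodular constant", because $x$ and $e^{i\theta}x$ give the same data for all real $\theta$.

**REMARK 3.4.** Almost every frame is maximal. The matrix of (2) is the Gram matrix of $Q_{f_1},\dots,Q_{f_d}$, so its rank is $\dim V(\mathcal F)$. One of its $r\times r$ minors is therefore a non-zero polynomial in the real coordinates of the frame, and this polynomial vanishes at every non-maximal frame.

## 4. COMPARISON WITH EARLIER PROOFS

The route through [7] and [1] has four stages.

1. Use the spectral theorem to produce a basis of the self-adjoint matrices consisting of rank-one operators.
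2. Use this example to show that the determinant of the frame operator of $\{Q_{f_j}\}$ is a non-zero polynomial.
3. Invert that operator to obtain the canonical dual frame, and assemble $Q_x$.
4. Extract $x$ from the spectral decomposition of $Q_x$.

To reach the statement of [2], one must also pass from frames to the Grassmannian.

In Section 3 the exchange takes the place of the example, and maximal rank takes the place of a particular determinant, directly on the Grassmannian. We never show that the rank-one operators span the self-adjoint matrices, or that the system (2) is invertible. Stages 3 and 4 become (2) and (3). The algorithm never forms $Q_x$ and takes no square root, because the normalizing constant $b_k$ is one of the measurements. The earlier route is already short, so the saving is modest, and the operation count is that of [2].

Two further ingredients have precedents. The matrix of (2) is the known Gram matrix of the rank-one operators [8, Theorem 2.4]. As we recall it, [3] also uses this matrix, to compute the dual frame. Applying $Q_x$ to $f_k$ is a variant of reading off a non-zero row, as in [2, Remark 5.3].

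**REMARK 4.1.** The spanning statement of stage 1 is not hidden in the exchange, which works even where that statement fails. Let $X\subset\mathbb H$ be non-empty, and suppose that $\{Q_u:u\in X\}$ spans a space of dimension at most $n$. Choose $f_1,\dots,f_n\in X$ to maximize the dimension of the span of the $Q_{f_j}$. The last two parts of the proof, with $n$ in place of $d$ and without the check that we have a frame, show that (2) and (3) recover every $x\in X$. For example, if $X$ consists of the vectors in $\mathbb C^N$ with unimodular entries, then each $Q_u$ has constant diagonal and we may take $n=N^2-N+1$.

**REMARK 4.2.** The injectivity theorem of [4] cannot by itself replace the exchange, although [2] invokes it at the corresponding point. Take $f_j=(1,t_j,t_j^2)\in\mathbb R^3$ with six distinct numbers $t_j$. Any three of these vectors are independent, so the magnitudes determine $x$ up to sign [2, Corollary 3.4]. But the non-zero quadratic form $u_1u_3-u_2^2$ vanishes at every $f_j$. The linearized equations $\operatorname{tr}(YQ_{f_j})=b_j^2$ therefore have more than one symmetric solution $Y$.

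## 5. CONCLUSION

For a generic frame with at least $N(N+1)/2$ real or $N^2$ complex vectors, reconstruction without phase comes down to one linear system and one explicit sum. The proof uses only that $d+1$ vectors in a $d$-dimensional space are dependent, that maximal rank is an open condition, and that a vector orthogonal to itself is zero.
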